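\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}

\title{A Short Impossibility Proof for\\ Secure Distributed Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure distributed hypothesis testing, clients holding i.i.d.\ samples let a server decide between two classes of distributions while hiding which member of the class produced the samples. Kurri, Narayanan, Prabhakaran, and Sahasranand proved that, without a shared secret key, this cannot be done for two Bernoulli distributions against a third. We prove their theorem in two short steps. Averaging selects a single transcript, and two elementary inequalities show that its likelihood cannot behave as correctness and privacy demand. The same argument gives an explicit linear trade-off between the two errors, which holds even when the clients interact in public.
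\end{abstract}

\section{Introduction}
Suppose that each of $n$ clients draws one sample from an unknown distribution $\mu$ and sends a message to a server, which must decide whether $\mu$ belongs to $\cH_0$ or to $\cH_1$. Kurri, Narayanan, Prabhakaran, and Sahasranand~\cite{KNPS26} asked whether the messages can reveal this one bit about $\mu$ and essentially nothing more. They named the problem Secure Distributed Hypothesis Testing (SDHT).

Their main theorem gives a negative answer for $\cH_0=\{\Ber(p_0),\Ber(p_1)\}$ and $\cH_1=\{\Ber(p_2)\}$ whenever the three parameters are distinct. Unless the clients share a secret key, the correctness and privacy errors cannot both tend to zero.

\subsection*{Our Contributions}
We give a short, self-contained proof of this theorem. The idea is to fix the transcript, that is, the list of all messages, and to regard its probability as a function of the Bernoulli parameter. A correct and private scheme must have a transcript that is almost as likely at both $p_0$ and $p_1$ as at their midpoint, yet far less likely at $p_2$. But this probability is a product of nonnegative affine functions. If such a product is nearly flat between $p_0$ and $p_1$, then it is nearly flat on all of $[0,1]$, however many factors it has.

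The proof uses only averaging and the inequalities $\ln(1+v)\le v$ and, for $|v|\le1/2$, $\ln(1+v)\ge v-v^2$. It treats all orderings of the parameters, the endpoints $0$ and $1$, and all message alphabets at once. With a few more lines, it yields a linear trade-off between the errors and covers interactive schemes.

\subsection*{Related Work}
The only earlier proof we know is that of~\cite{KNPS26}. It uses a simulation argument when $p_2$ lies between $p_0$ and $p_1$. Otherwise it reduces to the parameters $(0,\theta,1)$, passes from total variation to Hellinger distance, tensorizes, and bounds a ratio of Hellinger distances uniformly over channels. This bound is obtained for binary outputs by monotonicity calculations, and then for larger alphabets by repeatedly perturbing the channel and merging symbols. Our proof needs none of these steps.

Our normalization at the midpoint also appears in the work of Avital, Kontorovich, Vershynin, and Zou~\cite{AKVZ26}, who call the numbers $u_i$ in \eqref{eq:F} \emph{midpoint scores}. They use these scores to determine the total variation distance between product measures up to universal constants. Although they do not discuss SDHT, the impossibility theorem and a linear trade-off for non-interactive schemes can be deduced from their Theorem~1.1. That route rests on the Marcinkiewicz--Zygmund inequality, an orthogonal expansion, and a Hellinger bound, and it uses independence of the scores. We use the scores only as a fixed list of real numbers.

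Controlling a product through the sum and the sum of squares of its increments is a classical device in the study of likelihood ratios; see Le~Cam and Yang~\cite{LY00}. For interactive schemes we use the rectangle property of communication protocols, which is also standard; see Bar-Yossef, Jayram, Kumar, and Sivakumar~\cite{BJKS04}.

\subsection*{Notation}
As in~\cite{KNPS26}, alphabets are finite. We write $\Ber(t)$ for the distribution on $\{0,1\}$ that gives mass $t$ to $1$, and $a_+$ for $\max\{a,0\}$. We use total variation distance in the form
\[
\dtv(P,Q)=\sum_y\bigl(P(y)-\min\{P(y),Q(y)\}\bigr).
\]

\section{Problem Statement}
Let $\cH_0$ and $\cH_1$ be classes of distributions on $\cX$. Client $i$ holds $X_i$, where $X_1,\ldots,X_n$ are i.i.d.\ with distribution $\mu$.

\begin{definition}[SDHT~\cite{KNPS26}]\label{def:sdht}
A scheme without a shared secret key consists of channels $W_i$ from $\cX$ to $\cY_i$, for $1\le i\le n$, and a detector $D:\prod_i\cY_i\to\{0,1\}$. The clients independently draw $Y_i\sim W_i(\cdot|X_i)$. Let $P^\mu$ be the distribution of the transcript $Y=(Y_1,\ldots,Y_n)$. The scheme is an \emph{$(\varepsilon,\delta)$-SDHT scheme} if, for each $b\in\{0,1\}$ and all $\mu,\mu'\in\cH_b$,
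\begin{align*}
P^\mu[D(Y)=b]&\ge1-\varepsilon &&\text{(correctness)},\\
\dtv(P^\mu,P^{\mu'})&\le\delta &&\text{(privacy)}.
\end{align*}
\end{definition}

The classes are \emph{securely distinguishable} without a shared secret key if, for all $\varepsilon,\delta>0$, such a scheme exists for all sufficiently large $n$. For our second theorem we allow a wider class of schemes.

\begin{definition}[Interactive SDHT]\label{def:interactive}
An interactive scheme runs for a bounded number of rounds. In each round, the transcript so far determines a speaker, who is a client or the server. The speaker broadcasts a symbol computed from the transcript so far, its private coins, and its sample, if it has one. The coins of the parties are independent of one another and of the samples. Correctness and privacy are as in Definition~\ref{def:sdht}, with $Y$ the complete transcript.
\end{definition}

This includes Definition~\ref{def:sdht}. It also includes public randomness, which the server can broadcast in the first round.

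\section{Main Results}
The first statement is the theorem that we reprove.

\begin{theorem}[{\cite[Theorem 1]{KNPS26}}]\label{thm:main}
Let $p_0,p_1,p_2\in[0,1]$ be distinct. Without a shared secret key, $\{\Ber(p_0),\Ber(p_1)\}$ is not securely distinguishable from $\{\Ber(p_2)\}$.
\end{theorem}

Throughout, we define the real numbers $m,h,r$ by
\begin{equation}\label{eq:param}
p_0=m-h,\qquad p_1=m+h,\qquad p_2=m+rh.
\end{equation}
They do not depend on the scheme. Since $p_0\ne p_1$, we have $h\neq0$ and $0<m<1$.

Summing over all transcripts, instead of selecting one, gives a quantitative form of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:linear}
Let $p_0,p_1,p_2\in[0,1]$ be distinct. Every $(\varepsilon,\delta)$-SDHT scheme for $\{\Ber(p_0),\Ber(p_1)\}$ vs.\ $\{\Ber(p_2)\}$ without a shared secret key, interactive or not, satisfies
\[
2\varepsilon+\bigl(1+|r|+2r^2\bigr)\,\delta\ge1.
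\]
\end{theorem}

Thus the server's advantage over a random guess is $O(\delta)$, uniformly in the number of clients and the amount of communication. The impossibility half of~\cite[Corollary 1]{KNPS26} extends in the same way.

\begin{corollary}\label{cor:collinear}
Let $\mu_0,\mu_1,\mu_2$ be distinct distributions on $\cX$, one of which is a convex combination of the other two. Without a shared secret key, $\{\mu_0,\mu_1\}$ is not securely distinguishable from $\{\mu_2\}$, even by interactive schemes.
\end{corollary}

\section{Proofs}
\subsection*{Proof of Theorem~\ref{thm:main}}
Consider an $(\varepsilon,\delta)$-SDHT scheme with $\eta:=2\varepsilon+\delta<1$. Under $\Ber(t)$, a transcript $y$ has probability
\begin{equation}\label{eq:product}
P_t(y)=\prod_{i=1}^n\bigl((1-t)W_i(y_i|0)+tW_i(y_i|1)\bigr).
\end{equation}
Since $0<m<1$, a transcript with $P_m(y)=0$ has probability zero for every $t$, and we discard it. For any other transcript, dividing each factor by its value at $m$ gives
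\begin{equation}\label{eq:F}
F_y(z):=\frac{P_{m+zh}(y)}{P_m(y)}=\prod_{i=1}^n(1+zu_i)
\end{equation}
for some real numbers $u_i=u_i(y)$. Every factor is nonnegative at $z=-1,1,r$. Put $\beta_y=\min\{F_y(-1),F_y(1)\}$.

\emph{Step 1: Select a transcript.}
Let $A=D^{-1}(0)$ and $M(y)=\min\{P_{p_0}(y),P_{p_1}(y)\}=\beta_yP_m(y)$. By privacy and then correctness,
\begin{align}
\sum_{y\in A}\bigl(M(y)-P_{p_2}(y)\bigr)
&\ge P_{p_0}(A)-\delta-P_{p_2}(A)\nonumber\\
&\ge1-\eta.\label{eq:sum}
\end{align}
The summand is $(\beta_y-F_y(r))P_m(y)$, and $P_m(A)\le1$. Hence some transcript $y$ satisfies
\begin{equation}\label{eq:gap}
\beta_y-F_y(r)\ge1-\eta.
\end{equation}

\emph{Step 2: Its likelihood is flat.}
Applying $1+v\le e^v$ to the factors of $F_y(\pm1)$ and of $F_y(1)F_y(-1)=\prod_i(1-u_i^2)$ gives, for any transcript,
\begin{equation}\label{eq:flat}
\beta_y\le e^{-|\sum_iu_i|},\qquad \beta_y^2\le e^{-\sum_iu_i^2}.
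\end{equation}
Suppose that there is a sequence of schemes with $\eta\to0$, with any numbers of clients, and select $y$ as in \eqref{eq:gap} for each. Since $\beta_y\le1$ and $F_y(r)\ge0$, we get $\beta_y\to1$ and $F_y(r)\to0$. By \eqref{eq:flat}, $\sum_iu_i\to0$ and $\sum_iu_i^2\to0$. In particular, eventually $|ru_i|\le1/2$ for all $i$. As $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$,
\[
F_y(r)\ge\exp\Bigl(r\sum_iu_i-r^2\sum_iu_i^2\Bigr)\longrightarrow1.
\]
This contradicts $F_y(r)\to0$.\hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:linear}}
We first check that interaction preserves the form of \eqref{eq:product}. Fix a transcript $y$, and call the server party $0$. Let $E_i$ be the event that party $i$, when shown any prefix of $y$ at which it is due to speak, sends the next symbol of $y$. The transcript equals $y$ exactly when $E_0,\ldots,E_n$ all occur. Each $E_i$ depends only on the sample and coins of party $i$, so these events are independent, and
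\begin{equation}\label{eq:rectangle}
P_t(y)=\bP[E_0]\prod_{i=1}^n\bigl((1-t)w_{i,0}+tw_{i,1}\bigr),
\end{equation}
where $w_{i,b}=\bP[E_i\mid X_i=b]$. The factor $\bP[E_0]$ does not depend on $t$. Therefore \eqref{eq:F}, \eqref{eq:sum}, and \eqref{eq:flat} hold as before, with the same notation.

Let $c=|r|+2r^2$. We claim that every transcript with $P_m(y)>0$ satisfies
\begin{equation}\label{eq:pointwise}
\beta_y-F_y(r)\le c\,(1-\beta_y).
\end{equation}
This is clear if $\beta_y=0$. Otherwise put $L=\ln(1/\beta_y)$, so that $|\sum_iu_i|\le L$ and $\sum_iu_i^2\le2L$ by \eqref{eq:flat}. For $v\ge-1$, multiplying $e^v(1-v)\le1$ by $1+v$ shows that $1+v\ge e^v(1-v^2)_+$. Taking $v=ru_i$, we obtain
\begin{align*}
F_y(r)&\ge e^{r\sum_iu_i}\prod_i(1-r^2u_i^2)_+\\
&\ge(1-|r|L)_+\prod_i(1-r^2u_i^2)_+\;\ge\;1-cL,
\end{align*}
where the last step uses $\prod_j(1-a_j)_+\ge1-\sum_ja_j$ for $a_j\ge0$. Since $\beta_y\le1$ and $\beta_yL\le1-\beta_y$,
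\[
F_y(r)\ge\beta_yF_y(r)\ge\beta_y-c\,(1-\beta_y),
\]
which is \eqref{eq:pointwise}.

Now multiply \eqref{eq:pointwise} by $P_m(y)$ and sum over $y\in A$. The terms on the right are nonnegative, so that sum may be extended to all transcripts. By \eqref{eq:sum},
\begin{align*}
1-2\varepsilon-\delta&\le c\sum_y\bigl(P_m(y)-M(y)\bigr)\\
&=c\,\dtv(P_{p_0},P_{p_1})\le c\,\delta.
\end{align*}
Rearranging proves the theorem.\hfill$\square$

\subsection*{Proof of Corollary~\ref{cor:collinear}}
We use the reduction of~\cite{KNPS26}. Let $\nu_0,\nu_1$ be the two outer distributions among $\mu_0,\mu_1,\mu_2$. Then $\mu_j=(1-p_j)\nu_0+p_j\nu_1$ for distinct $p_0,p_1,p_2\in[0,1]$. A client holding a bit $B\sim\Ber(p_j)$ obtains a sample from $\mu_j$ by drawing privately from $\nu_B$. Thus a scheme for $\{\mu_0,\mu_1\}$ vs.\ $\{\mu_2\}$ gives a Bernoulli scheme with the same errors, and Theorem~\ref{thm:linear} applies.\hfill$\square$

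\section{Discussion and Future Work}
The only structural property used in the proofs is that the probability of each transcript is a product of nonnegative affine functions of $t$. This explains why a secret key helps while public communication does not. Public communication preserves the product, by \eqref{eq:rectangle}, whereas averaging over a hidden key turns it into a sum of products. For example, in the one-bit scheme of~\cite{KNPS26}, every client adds the same secret bit to its sample modulo $2$. The all-ones transcript then has probability $\frac12(t^n+(1-t)^n)$. For $n\ge2$ this is larger at both $0$ and $1$ than at their midpoint, which \eqref{eq:flat} forbids for a product.

We have not optimized the coefficient of $\delta$ in Theorem~\ref{thm:linear}, but it cannot be replaced by an absolute constant. For $(p_0,p_1,p_2)=(0,\theta,1)$, a single client who announces its sample gives a $(\theta,\theta)$-SDHT scheme. Here $r=2/\theta-1$, so any valid coefficient is at least $1/\theta-2=(r-3)/2$. We leave open whether a coefficient of order $1+|r|$ suffices for all interactive schemes.

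\end{document}
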